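# Sharp Bounds for Recursive Feature Elimination with MMD-based Variable Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD-based importance of Distributional Random Forest selects variables through recursive feature elimination (RFE), and the selection is scored by summing the MMD loss over all steps. We determine how far this score can be from that of the best subsets when importances are known exactly. The answer depends on the order $r$ of the interactions in the conditional output distribution, and on the condition number $\kappa$ of the Gaussian copula of the $p$ inputs. For independent inputs, the worst-case ratio is exactly $2r/(\sqrt{4r+5}-1)$, which is about $\sqrt r$. For $1<\kappa<4$, it is of order $r$ and remains bounded in $p$. For $\kappa\ge4$, it is unbounded and equals $p^{1-1/(\sqrt\kappa-1)^2+o(1)}$. In contrast, ranking the variables only once gives a ratio $O(\sqrt r)$ for every fixed $\kappa$.

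## 1 INTRODUCTION

**Context and Objectives.** Distributional Random Forest (DRF) estimates the conditional law of a multivariate output (Ćevid et al., 2022). Bénard, Näf and Josse (2024) equip it with an importance measure based on the Maximum Mean Discrepancy (MMD), following Da Veiga (2021), and prove that their estimate is consistent. Their main application is RFE (Guyon et al., 2002): the least important input is discarded, the importances are recomputed, and the step is repeated. They compare methods by adding up the MMD losses along the elimination path.

Consistency ensures that each step is eventually the best single removal. It says nothing about the sum of the losses. We therefore ask: *with exact importances, how close is the cumulated loss of RFE to that of the best subsets?*

Earlier work gives partial indications. Gregorutti et al. (2017) recommend recomputing importances when inputs are correlated, on the basis of Gaussian examples and simulations, whereas Svetnik et al. (2004) obtained better results with a single ranking. In linear regression, backward elimination finds the best subset if its residual is small enough (Couvreur and Bresler, 2000; Ament and Gomes, 2021). Forward selection has spectral approximation guarantees (Das and Kempe, 2011). These theorems concern one subset size and a linear model.

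For independent inputs, RFE turns out to be the smallest-last ordering (Matula and Beck, 1983) of a weighted hypergraph. The cumulated loss is then the objective of minimum latency set cover (Hassin and Levin, 2005). In graphs, this ordering approximates subgraph densities within a factor two (Charikar, 2000; Tatti, 2019). Other algorithms approximate the latency objective within a constant when the hypergraph is given (Farhadi et al., 2021). To our knowledge, the ratio of the smallest-last ordering for that objective was unknown, even for graphs.

**Motivating example.** Take six independent random signs and a binary output with
$$\mathbb P(Y=1\mid \mathbf X)=\tfrac12+\tfrac1{12}\big(\sqrt3X^{(1)}+\sqrt3X^{(2)}+2X^{(3)}X^{(4)}X^{(5)}X^{(6)}\big).$$
The first two inputs have importance $0.3$, and the other four have importance $0.4$. RFE thus gives up both main effects to keep an interaction that it must soon break. Table 1 shows the cost of this choice.

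*Table 1: Normalized MMD loss in the motivating example.*

| Variables kept | 5 | 4 | 3 | 2 | 1 | 0 | Sum |
|---|---|---|---|---|---|---|---|
| RFE | 0.3 | 0.6 | 1 | 1 | 1 | 1 | 4.9 |
| Best subset | 0.3 | 0.4 | 0.4 | 0.4 | 0.7 | 1 | 3.2 |

**Contributions.** Section 2 formalizes the question. Section 3 gives the worst-case ratio between the two sums: its exact value for independent inputs, its order in $r$ for $1<\kappa<4$, and its exact exponent in $p$ for $\kappa\ge4$. The bounds for dependent inputs rest on a stability inequality, which controls how all importances move when any set of variables is dropped. It holds for arbitrary outputs. Section 4 describes the distributions that attain the bounds. Proofs are in Appendix A.

## 2 ELIMINATION PATHS

Let $\mathbf X\in\mathbb R^p$ be the input and $\mathbf Y\in\mathbb R^d$ the output. Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$, and let $\mu(\mathbf X)=\mathbb E[k(\mathbf Y,\cdot)\mid\mathbf X]$. We assume that $\mu(\mathbf X)$ is not almost surely constant.

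**Loss and importance.** For $S\subset[p]=\{1,\dots,p\}$, write $\mathbb E_S$ for the expectation conditional on $\mathbf X^{(S)}$. The loss of $S$ is
$$L(S)=\frac{\mathbb E[\mathrm{MMD}^2(\mathbb P_{\mathbf Y\mid\mathbf X},\mathbb P_{\mathbf Y\mid\mathbf X^{(S)}})]}{\mathbb E[\mathrm{MMD}^2(\mathbb P_{\mathbf Y\mid\mathbf X},\mathbb P_{\mathbf Y})]}=\frac{\mathbb E\|\mu-\mathbb E_S\mu\|_{\mathcal H}^2}{\mathbb E\|\mu-\mathbb E\mu\|^2_{\mathcal H}}.$$
The importance of Bénard et al. (2024) is $\mathrm I^{(j)}=L([p]\setminus\{j\})$. If only the inputs in $S$ are available and $L(S)<1$, it becomes $\Delta_j(S)/(1-L(S))$, where
$$\Delta_j(S)=L(S\setminus\{j\})-L(S).$$

**Cumulated loss.** An *RFE path* is a chain $[p]=S_p\supset\dots\supset S_0=\emptyset$ in which $S_{m-1}$ is obtained from $S_m$ by removing a minimizer of $\Delta_j(S_m)$. We compare
$$\mathcal C=\sum_{m=0}^{p-1}L(S_m)\qquad\text{and}\qquad\mathcal C^\star=\sum_{m=0}^{p-1}L^\star_m,\quad\text{where } L_m^\star=\min_{|T|=m}L(T).$$
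Up to normalization and an additive constant, $\mathcal C$ is the population version of the score of Bénard et al., except that they stop at three variables. The best subsets in $\mathcal C^\star$ need not be nested. We also write $\mathrm I_{[1]}\ge\dots\ge\mathrm I_{[p]}$ for the sorted importances, and
$$\mathcal M=\sum_{m=1}^p m\,\mathrm I_{[m]}.$$

## 3 THEORETICAL PROPERTIES

Throughout, the kernel is fixed and satisfies the two usual conditions.

- **(K1)** $k$ is bounded and continuous.
- **(K2)** $k$ is characteristic.

We use the following assumptions on the data.

- **(D1)** $\mu(\mathbf X)$ is a sum of square integrable terms, each depending on at most $r$ inputs.
- **(D2)** After a strictly increasing transformation of each input, $\mathbf X$ is Gaussian, and its correlation matrix has condition number at most $\kappa$.

Assumption (D1) always holds with $r=p$. Let $\mathcal R(\kappa,r,p)$ be the supremum of $\mathcal C/\mathcal C^\star$ over all distributions satisfying (D1) and (D2), and all their RFE paths. Our lower bounds use distributions with a unique RFE path, so they hold under every rule for ties.

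**Independent inputs.** In this case the worst ratio has a closed form.

**Theorem 1.** *If the inputs are independent and (D1) holds, every RFE path satisfies*
$$\mathcal C\le R_r\,\mathcal C^\star,\qquad R_r=\frac{2r}{\sqrt{4r+5}-1}.$$
*Moreover, $\sup_p\mathcal R(1,r,p)=R_r$ for every $r\ge1$.*

We have $R_1=1$, $R_2=(1+\sqrt{13})/3\approx1.535$, $R_5=5/2$, and $R_r=\sqrt r+1/2+o(1)$. The competing subsets in our lower bound are nested. Hence $R_r$ is also the exact approximation ratio of the smallest-last ordering for weighted minimum latency set cover with sets of size at most $r$.

**Dependent inputs.** Under independence, dropping a variable can only decrease the other $\Delta_j$. Under dependence, a useless input can become important as a proxy for discarded ones. We control this effect under a condition weaker than (D2).

- **(D3)** After a strictly increasing transformation of each input, $\mathbf X$ has a density $e^{-V}$ on a product of open intervals, where $V$ is $C^2$, $aI\preceq\nabla^2V\preceq bI$, $a>0$ and $b/a=\kappa$.

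**Proposition 1.** *Under (D3), for every conditional output distribution and every $S\subset[p]$,*
$$\sum_{j\in S}\Big(\sqrt{\Delta_j(S)}-\sqrt{\kappa\,\mathrm I^{(j)}}\Big)_+^2\le(\sqrt\kappa-1)^2\,L(S).$$

The loss already incurred thus feeds back into the remaining importances with a gain of at most $(\sqrt\kappa-1)^2$. This gain is below one exactly when $\kappa<4$. In that range, the initial importances control the whole path.

**Proposition 2.** *Under (D3) with $\kappa<4$, every RFE path satisfies $\mathcal C\le12\kappa(2-\sqrt\kappa)^{-3}\mathcal M$.*

This gives a guarantee that is free of the dimension. Its order is $r$ rather than $\sqrt r$, and this deterioration occurs for every $\kappa>1$.

**Theorem 2.** *For $1<\kappa<4$, there is $c_\kappa>0$ such that, for every $r\ge1$,*
$$c_\kappa\,r\le\sup_p\mathcal R(\kappa,r,p)\le\frac{12\kappa^2}{(2-\sqrt\kappa)^3}\,r.$$

From $\kappa=4$ onwards, no such guarantee exists, even without interactions.

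**Theorem 3.** *Fix $\kappa\ge4$ and $r\ge1$. As $p\to\infty$, we have $\mathcal R(\kappa,r,p)\to\infty$ and*
$$\mathcal R(\kappa,r,p)=p^{\,1-1/(\sqrt\kappa-1)^2+o(1)}.$$

**Ranking once.** The non-recursive procedure keeps a set $T_m$ of $m$ inputs with the largest initial importances. It undergoes neither transition.

**Proposition 3.** *Under (D1) and (D2), for every $\kappa\ge1$,*
$$\sum_{m=0}^{p-1}L(T_m)\le3\kappa^{3/2}\sqrt r\;\mathcal C^\star.$$

Recomputation is usually motivated by dependence between inputs. For every fixed $\kappa>1$, however, it gives a worst case of strictly larger order than a single ranking.

**Estimated importances.** Theorem 1 of Bénard et al. (2024) states that the DRF estimate $\mathrm I_n^{(j)}$ converges in probability to $\mathrm I^{(j)}$. It concerns infinite forests satisfying their conditions (F1)–(F5). It requires an input density on a cube that is bounded above and away from zero, and Lipschitz embeddings before and after the removal of $X^{(j)}$.

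**Corollary 1.** *Suppose that these conditions hold for every subset of inputs. Then the path computed with $\mathrm I_n^{(j)}$ is an RFE path with probability tending to one as $n\to\infty$. Each distribution in our lower bounds meets these conditions once its inputs are conditioned on a large cube. This preserves (D1), (D3) and the path, and changes $\mathcal C/\mathcal C^\star$ arbitrarily little.*

More data therefore cannot remove the gaps described above.

## 4 WORST-CASE DISTRIBUTIONS

This section describes the three constructions informally. Appendices A.4 and A.5 give the details.

**Independent inputs.** We combine main effects with many groups of inputs, each carrying all its interactions of order $r$. RFE discards the main effects first. Weak pairwise interactions then lead it to erode all groups in parallel. The best subsets keep the main effects and give up one group at a time.

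**Mild dependence.** A small set of inputs carries almost all the signal. Discarding a large block of nearly useless inputs cancels the coefficients of a few useful ones, which RFE then discards as well. Repeating this makes the loss grow geometrically. Interactions enforce the order of the blocks, and they are cheap because one interaction raises $r$ importances at once.

**Beyond the threshold.** For $\kappa>4$, the feedback of Proposition 1 is strong enough to enforce the order of the large blocks without interactions. To reach the exact exponent, it must be spread evenly over the remaining inputs. We superpose copies of the construction that act with different delays, in orthogonal directions of $\mathcal H$. This step uses the fact that the target is a distribution rather than a scalar mean.

## 5 CONCLUSION

Measured by the cumulated MMD loss, RFE is within an explicit factor close to $\sqrt r$ of the best subsets for independent inputs. The factor is of order $r$ for condition numbers between one and four, and unbounded from four onwards. These are worst-case statements. Our dependent examples require very large dimensions, and do not contradict the good empirical results of RFE. They do suggest reporting the non-recursive path as well, since its ranking is available after the first step. The rate of divergence at $\kappa=4$ remains open.

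## A PROOFS

We rescale $\mu$ to have variance one, and write $\|F\|_2^2=\mathbb E\|F\|_{\mathcal H}^2$. Losses are invariant under the transformations in (D2) and (D3), so we assume that these have been applied. Along a path, put $L_m=L(S_m)$ and $e_m=L_{m-1}-L_m$, so that
$$\mathcal C=\sum_{m=1}^p m\,e_m.$$
Other notation is local to each proof.

### A.1 Upper bound in Theorem 1

The Hoeffding decomposition of $\mu$ gives weights $w_A\ge0$, indexed by sets with $1\le|A|\le r$ and summing to one, such that
$$L(S)=\sum_{A\not\subset S}w_A,\qquad\Delta_j(S)=\sum_{j\in A\subset S}w_A.$$
Relabel the inputs so that $S_m=[m]$. Then $e_m=\sum_{\max A=m}w_A$.

As in the core decomposition of a graph, call a *shell* a maximal interval $J=\{u+1,\dots,u+n\}$ on which $\max_{i\ge m}e_i$ takes a constant value $c$. We have $e_m\le c$ on $J$ and $e_{u+n}=c$. Inputs in a shell with $c=0$ lie in no set of positive weight. Deleting them changes neither $\mathcal C$ nor $\mathcal C^\star$, so we assume $c>0$.

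Say that $A$ *belongs* to $J$ if $\max A\in J$. Put $x_i=e_{u+i}/c\le1$ and $v_i=x_1+\dots+x_i$. The RFE rule gives $e_{u+i}\le\Delta_j([u+i])$ for $u<j\le u+i$, and every set counted on the right belongs to $J$. Summing over these $j$ gives
$$i\,x_i\le r\,v_i.\tag{1}$$
In particular $n/r\le v_n\le n$. We can therefore write $n=a+N$ and $v_n=a+N/r$ with real $a,N\ge0$. Let $s=r/(r+1)$ and $\omega=(r-1)/(r+1)$. Primes refer to a second shell $J'$, and double sums run over ordered pairs of shells.

*Claim 1.* $\displaystyle\mathcal C\le s+\frac12\sum_{J,J'}\min(c,c')\,(nn'-\omega NN')$.

*Proof.* Let $0\le t\le n$ be an integer. Since $\sum_{i\le t}v_i=(t+1)v_t-\sum_{i\le t}ix_i$, inequality (1) gives $\sum_{i\le t}ix_i\le s(t+1)v_t$. Using $x_i\le1$ for $i>t$,
$$\sum_{i\le n}ix_i\le s(t+1)v_n+\sum_{i=t+1}^n\big(i-s(t+1)\big)=\frac{n(n+1)}2+\frac\omega2(t+1)(t-2N).$$
For $t=\lfloor N\rfloor$, we have $(t+1)(t-2N)+N(N+1)=(t-N)(t-N+1)\le0$. Also, $(n-\omega N)/2=a/2+N/(r+1)\le sv_n$. Hence
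$$\sum_{i\le n}ix_i\le\tfrac12(n^2-\omega N^2)+sv_n.$$
The shell contributes $c\sum_iix_i+c\,uv_n$ to $\mathcal C$. Here $u$ is the total size of the shells with $c'>c$, and
$$n'v_n=nn'-\tfrac{r-1}{r}Nn'\le nn'-\omega NN'.$$
Sum over the shells and use $\sum_Jcv_n=1$. □

*Claim 2.* $\displaystyle\mathcal C^\star\ge\frac12+\frac1{2r}\sum_{J,J'}\min(c,c')\,\big(nn'+(r-1)aa'\big)$.

*Proof.* Suppose that $T$ omits $t$ inputs of $J$. Consider the total weight of the sets that belong to $J$ and are not contained in $T$. It is at least $ct/r$, because $\Delta_j([u+n])\ge c$ for each omitted $j$. It is also at least $c(v_n-n+t)$, by counting the sets whose maximum is omitted.

Define a step function $\beta$ on $[0,p]$. For each shell, it equals $c$ on an interval of length $a$ and $c/r$ on an interval of length $N$. The larger of the two bounds above is the least integral of $\beta$ over a subset of length $t$ of these two intervals. Consequently $L^\star_{p-t}\ge\Gamma(t)$, where $\Gamma(t)$ is the least integral of $\beta$ over a subset of $[0,p]$ of length $t$.

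The function $\Gamma$ is convex, with $\Gamma(0)=0$ and $\Gamma(p)=1$. The trapezoidal rule gives
$$\mathcal C^\star\ge\sum_{t=1}^p\Gamma(t)\ge\frac12+\int_0^p\Gamma=\frac12+\frac12\iint\min\big(\beta(x),\beta(x')\big)\,dx\,dx'.$$
The integrand equals $\min(c,c')$ when $x$ and $x'$ lie in the intervals of lengths $a$ and $a'$. Otherwise it is at least $\min(c,c')/r$. □

Let $y=r/R_r$. Then $y\ge1$ and $y^2+y=r+1$, so $r+1+y=y(y+2)$ and $r-1=(y-1)(y+2)$. For any $a,N\ge0$ and $n=a+N$, the Cauchy–Schwarz inequality gives
$$n^2\le(r+1+y)\Big(\frac{N^2}{r+1}+\frac{a^2}y\Big).$$
Multiplying by $(y-1)/y$ and rearranging,
$$n^2-\omega N^2\le R_r\,\frac{n^2+(r-1)a^2}{r},\tag{2}$$
with equality when $a=N/(y+1)$.

Apply (2) to the totals of $a$, $N$ and $n$ over the shells with $c>\lambda$, and integrate over $\lambda>0$. This bounds the double-sum term of Claim 1 by $R_r$ times that of Claim 2. Finally $s\le R_r/2$, because $2y\le y^2+y=r+1$. Thus $\mathcal C\le R_r\mathcal C^\star$. ∎

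### A.2 Upper bounds for dependent inputs

We use two classical inequalities. Both extend to $\mathcal H$-valued functions by summing over an orthonormal basis.

- *Brascamp–Lieb* (1976; see also Bobkov and Ledoux, 2000). For a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$, and a square integrable $C^1$ function $F$, we have $\mathbb V[F]\le\mathbb E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$.
- *Gebelein* (1941). If $(Z,W)$ is jointly Gaussian and $Z$ is scalar, then $\mathbb E\,\mathbb V[F(Z)\mid W]\ge\mathbb V[F(Z)]\cdot\mathbb V[Z\mid W]/\mathbb V[Z]$.

Put $\delta=\sqrt\kappa-1$. Under (D2), let $\Omega$ be the precision matrix, with spectrum in $[a,b]$ and $b/a=\kappa$.

**Proof of Proposition 1.** The case $S=[p]$ is immediate, so let $U=[p]\setminus S$ be nonempty. We start with a matrix bound in the manner of Shisha and Mond (1967). Let $H=\nabla^2V$ and $M=(H^{-1})_{SS}$. Since $H+abH^{-1}\preceq(a+b)I$,
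$$H_{SU}H_{UU}^{-1}H_{US}=H_{SS}-M^{-1}\preceq(a+b)I-abM-M^{-1}\preceq(\sqrt b-\sqrt a)^2I=a\delta^2I.$$
For $j\in S$, let $s_j=\mathbb E_S[\partial_jV]-\partial_jV$. Apply Brascamp–Lieb to linear combinations of the $s_j$, conditionally on $\mathbf X^{(S)}$. It shows that their conditional covariance matrix is at most $a\delta^2I$. By Cauchy–Schwarz, every bounded $F$ then satisfies
$$\sum_{j\in S}\|\mathbb E_S[Fs_j]\|_2^2\le a\delta^2\|F-\mathbb E_SF\|_2^2.\tag{3}$$

Let $D_j=\mathbb E_S-\mathbb E_{S\setminus\{j\}}$. This is an orthogonal projection, and $\|D_j\mu\|_2^2=\Delta_j(S)$. Let $h_j=\mathbb E_{[p]\setminus\{j\}}\mu$, so that $\|\mu-h_j\|_2^2=\mathrm I^{(j)}$.

The function $h_j$ is bounded and does not depend on $x^{(j)}$. Differentiating the conditional density gives $\partial_j\mathbb E_Sh_j=\mathbb E_S[h_js_j]$. This is justified because $\nabla V$ grows at most linearly and $e^{-V}$ has Gaussian tails. Brascamp–Lieb, now conditionally on $\mathbf X^{(S\setminus\{j\})}$, gives
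$$\|D_jh_j\|_2\le a^{-1/2}\|\mathbb E_S[h_js_j]\|_2.$$
Using (3) with $F=\mu-h_j$, we obtain
$$\begin{aligned}\sqrt{\Delta_j(S)}&\le\|\mu-h_j\|_2+a^{-1/2}\|\mathbb E_S[(\mu-h_j)s_j]\|_2+a^{-1/2}\|\mathbb E_S[\mu s_j]\|_2\\&\le(1+\delta)\sqrt{\mathrm I^{(j)}}+a^{-1/2}\|\mathbb E_S[\mu s_j]\|_2.\end{aligned}$$
Inequality (3) with $F=\mu$ concludes. ∎

**Proof of Proposition 2.** Let $t_m=\sum_{i>m}\mathrm I_{[i]}$, so that $\sum_{m\ge0}t_m=\mathcal M$. Fix an integer $q\ge2$. At least $(1-1/q)m$ inputs of $S_m$ lie outside $T_{\lfloor m/q\rfloor}$, and each has $\Delta_j(S_m)\ge e_m$. For any $\kappa$, Proposition 1 and Minkowski's inequality give
$$\sqrt{(1-1/q)\,m\,e_m}\le\sqrt{\kappa\,t_{\lfloor m/q\rfloor}}+\delta\sqrt{L_m}.\tag{4}$$
Taking Euclidean norms over $1\le m\le p$ yields
$$\big(\sqrt{1-1/q}-\delta\big)\sqrt{\mathcal C}\le\sqrt{\kappa q\mathcal M}.$$
For $\delta<1$, choose $q=\lceil2/(1-\delta)\rceil\le3/(1-\delta)$. The first factor is then at least $(1-\delta)/2$. ∎

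**Lemma 1.** *Under (D1) and (D2), $\sum_{j\notin T}\mathrm I^{(j)}\le r\kappa L(T)$ for every $T$. Hence $\mathcal M\le r\kappa\,\mathcal C^\star$.*

*Proof.* Let $U=[p]\setminus T$. Given $\mathbf X^{(T)}$, the vector $\mathbf X^{(U)}$ has covariance $(\Omega_{UU})^{-1}\succeq I/b$. We can thus write $\mathbf X^{(U)}=W+b^{-1/2}\xi$, where $(\mathbf X^{(T)},W)$ is Gaussian and $\xi$ is an independent standard Gaussian vector.

Given $(\mathbf X^{(T)},W)$, the inputs in $U$ are independent, and the Hoeffding decomposition of $\mu$ has no term of order above $r$. Writing $\mathbf X^{(-j)}$ for all inputs but the $j$-th,
$$\sum_{j\in U}\mathbb E\,\mathbb V[\mu\mid W,\mathbf X^{(-j)}]\le r\,\mathbb E\,\mathbb V[\mu\mid W,\mathbf X^{(T)}]\le rL(T).$$
Moreover, $\mathbb V[X^{(j)}\mid\mathbf X^{(-j)}]\le1/a$ and $\mathbb V[X^{(j)}\mid W,\mathbf X^{(-j)}]=1/b$. By Gebelein's inequality conditionally on $\mathbf X^{(-j)}$, the $j$-th term on the left is at least $\mathrm I^{(j)}/\kappa$. This proves the first statement. It implies $t_m\le r\kappa L_m^\star$, which we sum over $m$. ∎

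The upper bound of Theorem 2 follows from Proposition 2 and Lemma 1.

**Upper bound in Theorem 3.** Fix $\Theta>\delta^2\ge1$. By (4), there are $q$ and $c$, depending only on $\kappa$ and $\Theta$, such that $me_m\le c\,t_{\lfloor m/q\rfloor}+\Theta L_m$. Since $1+\Theta/m\le(1+1/m)^\Theta$,
$$m^\Theta L_{m-1}\le(m+1)^\Theta L_m+c\,m^{\Theta-1}t_{\lfloor m/q\rfloor}.$$
Telescoping from $L_p=0$ gives $L_{m-1}\le(m_0/m)^\Theta$, where $m_0=(cq\mathcal M)^{1/\Theta}p^{1-1/\Theta}$. Also $L_{m-1}\le1$, so $\mathcal C\le m_0\Theta/(\Theta-1)$. Lemma 1 and $\mathcal C^\star\ge1$ give $\mathcal C/\mathcal C^\star=O(p^{1-1/\Theta})$. Let $\Theta\downarrow\delta^2$. ∎

**Proof of Proposition 3.** For disjoint sets $J_1,\dots,J_l$ with union $U$, we have
$$L([p]\setminus U)\le\kappa\sum_iL([p]\setminus J_i).\tag{5}$$
This is the known spectral gap bound for the Gaussian Gibbs sampler (see Amit, 1996), and we recall the argument.

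Condition on the inputs outside $U$, and whiten $\mathbf X^{(U)}$. Let $\Pi_i$ be the orthogonal projection onto $(\Omega_{UU})^{1/2}\mathbb R^{J_i}$. Then $\sum_i\Pi_i\succeq\Omega_{UU}/b\succeq I/\kappa$. On the Wiener chaos of order $n\ge1$, integrating out $\mathbf X^{(J_i)}$ acts as $(I-\Pi_i)^{\otimes n}$, and
$$I-(I-\Pi_i)^{\otimes n}\succeq\Pi_i\otimes I^{\otimes(n-1)}.$$
Summing over $i$ and $n$ proves (5).

Let $q=\lceil\sqrt{r\kappa}\rceil$, and let $T$ be a best subset of size $\lfloor m/q\rfloor$. Apply (5) to the set $[p]\setminus(T_m\cup T)$ and the singletons of $T\setminus T_m$:
$$L(T_m)\le\kappa\Big(L^\star_{\lfloor m/q\rfloor}+\frac mq\,\mathrm I_{[m+1]}\Big).$$
By Lemma 1, the sum over $m$ is at most $\kappa(q+r\kappa/q)\,\mathcal C^\star\le3\kappa\sqrt{r\kappa}\,\mathcal C^\star$. ∎

### A.3 From set functions to distributions

Let $\mathbf X$ be a centered Gaussian vector satisfying (D2), and let $f$ be a linear map into a Euclidean space. An *ideal loss of order $r$* is a nonzero set function
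$$\Lambda(S)=\ell(S)+\sum_{A\not\subset S}w_A,\qquad\ell(S)=\mathbb E\|f(\mathbf X)-\mathbb E_Sf(\mathbf X)\|^2,$$
where $w_A\ge0$ and $1\le|A|\le r$. Its RFE paths and its sums $\mathcal C$, $\mathcal C^\star$ are defined as for $L$.

**Lemma 2.** *Consider an RFE path of an ideal loss of order $r$. There are distributions satisfying (D1) and (D2) for which it is the unique RFE path, and whose ratios $\mathcal C/\mathcal C^\star$ are arbitrarily close to that of the ideal loss.*

*Proof.* Add $\varepsilon(p-m)$ to the singleton weight of the input removed from $S_m$. Each removal becomes the unique minimizer, and the ratio is continuous in $\varepsilon$. It remains to approximate the new function $\Lambda/\Lambda(\emptyset)$ by true losses.

Let $[\mathbf x]_t$ be $\mathbf x$ with each coordinate clipped to $[-t,t]$, and define
$$F_t(\mathbf x)=\Big(f([\mathbf x]_t),\ \big(\sqrt{w_A}\,e^{\,\mathrm it\sum_{j\in A}x^{(j)}}\big)_A\Big).$$
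This is a bounded Lipschitz map into a real Euclidean space, say of dimension $n$. If $A\not\subset S$, then $\sum_{j\in A}X^{(j)}$ has positive variance given $\mathbf X^{(S)}$. The conditional mean of its exponential therefore tends to zero as $t\to\infty$. It follows that $\mathbb E\|F_t-\mathbb E_SF_t\|^2\to\Lambda(S)$ for every $S$.

Take distinct points $\mathbf y_0,\dots,\mathbf y_n$. By (K2), the functions $k(\mathbf y_i,\cdot)$ are affinely independent. Some affine similarity thus maps the range of $F_t$ into their simplex. Define $\mathbb P(\mathbf Y=\mathbf y_i\mid\mathbf X=\mathbf x)$ as the barycentric coordinates of the image of $F_t(\mathbf x)$. Then $\mu$ is that image. It satisfies (D1) and has the same normalized losses as $F_t$. ∎

The function $\mathcal R$ is nondecreasing in $p$. Indeed, an added independent irrelevant input may be removed first, and it changes neither $\mathcal C$, $\mathcal C^\star$ nor the condition number.

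**Proof of Corollary 1.** If $|S|=1$ or $L(S)=1$, any removal is a valid step. For each of the finitely many other sets, consistency implies that the estimated minimizer minimizes $\Delta_j(S)$ with probability tending to one.

Now condition a distribution of Lemma 2 on a cube. The density is smooth and positive there, and $\mu$ is Lipschitz, so every $\mathbb E_S\mu$ is Lipschitz. The Hessian of $V$ is unchanged. The unnormalized loss of $S$ is the minimum of $\mathbb E\|\mu-g(\mathbf X^{(S)})\|_{\mathcal H}^2$ over functions $g$ bounded by $\sup\|\mu\|_{\mathcal H}$. It is therefore continuous in the law of $\mathbf X$ for total variation. A large cube preserves all the strict inequalities defining the path. ∎

### A.4 Lower bound in Theorem 1

The case $r=1$ is trivial. For $r\ge2$, we build an ideal loss with $f=0$ and independent inputs.

Let $N=M^2$ and $a=\lfloor N/(y+1)\rfloor$, with $y$ as in (2). Take $a$ inputs with singleton weight $1$, and $M$ groups of $M$ further inputs. Give weight $1/\binom{M-1}{r-1}$ to each subset of size $r$ of each group. List the $a$ single inputs first, then the others by cycling through the groups.

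An input whose group has $i$ members left has $\Delta_j=\binom{i-1}{r-1}/\binom{M-1}{r-1}$. Along the list, group sizes differ by at most one. The next listed input is therefore always within $\varepsilon=(r-1)/(M-1)$ of the minimum.

Add weight $\varepsilon$ to each pair of consecutive inputs in the list, and to the singleton of the last input. At each step, this raises $\Delta_j$ by $\varepsilon$ for the next input and by $2\varepsilon$ for all others. The list is now an RFE path. The added weights contribute at most $\varepsilon p^2=o(N^2)$ to either sum.

As $M\to\infty$, the formula $\mathcal C=\sum_mme_m$ gives
$$\mathcal C=\frac{a^2}2+aN+\frac{N^2}{r+1}+o(N^2).$$
The groups have total weight $N/r$. Including the single inputs first, then the groups one after another, gives
$$\mathcal C^\star\le\frac{a^2}2+\frac{aN}r+\frac{N^2}{2r}+o(N^2).$$
By the equality case of (2), the ratio of these expressions tends to $R_r$. Lemma 2 concludes. ∎

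### A.5 Lower bounds for dependent inputs

We build the precision matrix from triangular Toeplitz matrices. Let $\mathbb D$ be the closed unit disk. Fix $\rho>1$ and $0<s_-\le1\le s_+$ with $s_+/s_-<\sqrt\kappa$.

A *symbol* is a $2\times2$ matrix function $\mathsf G(\zeta)$, analytic near $\mathbb D$ with real Taylor coefficients, such that:

- its singular values lie in $[s_-,s_+]$ on $\mathbb D$;
- $\mathsf G(0)$ is diagonal;
- its lower right entry $g$ satisfies $g(0)=1$.

Its *response* $\phi$ is defined by $g(\zeta)=(1-\rho\zeta)\sum_{u\ge0}\phi(u)\zeta^u$.

Consider $D$ symbols $\mathsf G_l$, where $D$ is a power of two, and a probability vector $(\pi_l)$. Put $\Phi=\sum_l\pi_l\sum_u\phi_l(u)^2$. List the inputs in consecutive blocks
$$Q_0,B_0,Q_1,B_1,\dots,Q_K,B_K,$$
where $|Q_t|=q$ and $|B_t|=n_t\ge q$ are multiples of $D$. Let $Q=\bigcup_tQ_t$ and $\tau_t=\rho^{2t}/n_t$.

**Lemma 3.** *Let $q=C_0D$, where $C_0$ is a large integer depending only on $\kappa$ and $s_\pm$. There are a Gaussian $\mathbf X$ satisfying (D2) and a linear $f$ with the following properties, when inputs are removed in the listed order.*

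*(a) Removing an input of $Q_t$ at its turn leaves $\ell$ unchanged. During the turn of $B_t$, removing any remaining input of $B_t$ increases $\ell$ by exactly $\tau_t$.*

*(b) $\ell(Q)\le\kappa\Phi$.*

*(c) Suppose that $0<\gamma<\lambda<1$, and that for all $1\le u\le K$ and $y\in[0,1]$,*
$$\sum_l\pi_l\big(y\phi_l(u)+(1-y)\rho\,\phi_l(u-1)\big)^2\ge\lambda^u.\tag{6}$$
*Let $n_t=D\lceil N\gamma^{t-K}\rceil$, where $N/D$ exceeds a constant depending only on $\kappa$, $C_0$ and $\lambda/\gamma$. Then, during the turns of $B_t$ and $Q_{t+1}$, removing any input of $B_{t+1}\cup\dots\cup B_K$ would increase $\ell$ by at least $\tau_t$.*

*Proof.* Let $\mathsf T_l$ be the lower triangular block Toeplitz matrix with $K+1$ block rows, formed from the Taylor coefficients of $\mathsf G_l$. Its rows and columns are indexed by $Q_0,B_0,\dots,Q_K,B_K$. It is a compression of multiplication by $\mathsf G_l$, and its inverse is the corresponding matrix for $\mathsf G_l^{-1}$. Its singular values therefore lie in $[s_-,s_+]$.

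For each block $J$, let $\chi_{J,l}$ be the unit vector supported on $J$ that is obtained by repeating the $l$-th row of a $D\times D$ Hadamard matrix and normalizing. These vectors are orthonormal. Collect them as the columns of $E$, and set
$$G=I+E\big(\textstyle\bigoplus_l\mathsf T_l-I\big)E^\top,\qquad\Omega=GG^\top,\qquad\mathbf X\sim\mathcal N(0,\Omega^{-1}).$$
The matrix $G$ is block lower triangular, with singular values in $[s_-,s_+]$. Its diagonal block on each $B_t$ is the identity.

A row of $E$ in block $J$ has squared norm $D/|J|$. So, for $M\in\{G,\Omega,\Omega^{-1}\}$, $i\in J$ and $j\in J'$,
$$|(M-I)_{ij}|\le2\kappa D/\sqrt{|J||J'|}.\tag{7}$$
All variances are thus within $2\kappa/C_0$ of one. Since $(s_+/s_-)^2<\kappa$, (D2) holds for large $C_0$.

Let $z$ be the $p\times D$ matrix with columns $\sqrt{\pi_l}\sum_t\rho^t\chi_{B_t,l}$. Its rows vanish on $Q$ and have squared norm $\tau_t$ on $B_t$. The vector $\xi=G^\top\mathbf X$ is standard Gaussian, and we set $f(\mathbf X)=z^\top\xi$.

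Let $S$ consist either of a block and all later ones, or of any part of some $B_t$ and all later blocks. Then $G_{ij}=0$ for $i\notin S$ and $j\in S$. Hence $\xi^{(S)}$ and $\mathbf X^{(S)}$ determine each other, and
$$\ell(S)=\sum_{j\notin S}\|z_j\|^2,\qquad\mathbb E_Sf=(\beta^S)^\top\mathbf X\quad\text{with }\beta^S=Gz^S,$$
where $z^S$ is $z$ with the rows outside $S$ set to zero. The conditional expectation is the same before and after the turn of $Q_t$, so these formulas also hold during that turn. This proves (a).

Outside $Q$, the $l$-th column of $Gz$ is $\sqrt{\pi_l}\sum_t\phi_l(t)\chi_{B_t,l}$. Deleting this part of $f$ creates a mean squared error of at most $\|\Omega^{-1}\|\Phi\le\kappa\Phi$. This proves (b).

For (c), removing $i$ from $S$ increases $\ell$ by
$$\|\beta_i^S\|^2\,\mathbb V[X^{(i)}\mid\mathbf X^{(S\setminus\{i\})}]\ge\|\beta_i^S\|^2/\Omega_{ii}.$$
Suppose first that a fraction $y$ of $B_t$ remains and that $yn_t$ is a multiple of $D$. The case $y=0$ covers the turn of $Q_{t+1}$. The Hadamard patterns are still orthogonal on the remaining part of $B_t$. For $i\in B_{t+u}$, it follows that $\|\beta_i^S\|^2$ equals $\rho^{2t}/n_{t+u}$ times the left side of (6). Therefore
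$$\|\beta_i^S\|^2\ge\tau_t\lambda^u\frac{n_t}{n_{t+u}}\ge\frac{\lambda/\gamma}{1+1/N}\,\tau_t.$$
By (7), fewer than $D$ further removals from $B_t$ change $\beta_i^S$ by at most $2\kappa D\sqrt{\tau_t}/N$. Also $\Omega_{ii}\le1+2\kappa/N$. Since $\lambda/\gamma>1$, (c) holds for large $N/D$. ∎

Whenever the listed order is an RFE path of an ideal loss $\Lambda$ built on this $\ell$, we have
$$\mathcal C\ge\sum_{t=0}^Kn_t\sum_{u<t}\rho^{2u},\qquad\mathcal C^\star\le(K+1)q\,\Lambda(\emptyset)+\Lambda(Q)\sum_{t=0}^Kn_t.\tag{8}$$
The second bound uses supersets of $Q$ at all sizes from $|Q|$ upwards.

Our symbols are built from the polynomials
$$\psi(\zeta)=\Big(\sum_{i=1}^n\frac1i\Big)^{-1}\sum_{i=1}^n\frac{\zeta^i}i.$$
They satisfy $\psi(0)=0$, $\psi(1)=1$ and $|\psi|\le1$ on $\mathbb D$. The sums $\sum_{i\le n}\sin(ix)/i$ are uniformly bounded (Zygmund, 1959), so $\sup_{\mathbb D}|\operatorname{Im}\psi|\to0$ as $n\to\infty$. The same phenomenon underlies the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970).

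**Lower bound in Theorem 2.** Take $D=1$ and
$$\mathsf G=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix},\qquad\vartheta(\zeta)=\frac\pi2\psi(\rho\zeta).$$
Its singular values are $e^{\pm\operatorname{Im}\vartheta}$. It is therefore a symbol if $\psi$ has large degree and $\rho$ is then chosen close to one. The entire function $\cos\vartheta$ vanishes at $1/\rho$, so $\Phi<\infty$. These choices depend only on $\kappa$.

Let $n_t=rN\lceil\rho^t\rceil$ and $W_t=\sum_{u<t}\tau_u$. Give weight $W_t$ to each singleton of $Q_t$. Split $B_t$ into groups of $r$ consecutive inputs, and give each group weight $W_t$.

The list is an RFE path. During the turn of $Q_t$, the next input costs $W_t$, and every remaining input costs at least $W_t$. During the turn of $B_t$, its inputs cost $\tau_t$ in a broken group and $\tau_t+W_t=W_{t+1}$ in an intact one. All later inputs cost at least $W_{t+1}$.

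Choose $K\ge1$ with $\rho^{2K}\ge r$. Since $W_t\le\rho^t/((\rho-1)rN)$,
$$\Lambda(Q)\le\kappa\Phi+\sum_{t=0}^K\frac{2\rho^{2t}}{(\rho-1)r}=O_\kappa\Big(\frac{\rho^{2K}}r\Big).$$
Moreover, $\sum_tn_t=O_\kappa(n_K)$, and $\Lambda(\emptyset)$ stays bounded as $N\to\infty$. For large $N$, (8) gives $\mathcal C\ge n_K\rho^{2K-2}$ and $\mathcal C^\star=O_\kappa(n_K\rho^{2K}/r)$. Lemma 2 concludes. ∎

For Theorem 3, we prescribe $g$ and complete it to a symbol.

**Lemma 4.** *Let $\mathcal D$ be a closed disk containing $1$, let $1<\sigma<\sqrt\kappa$, and let $\eta\in\mathbb R$. Suppose that*
$$|g|^2+\sigma+\sigma|1-\eta g|^2+\sigma^2\eta^2\le1+\sigma^2\quad\text{for all }g\in\mathcal D.\tag{9}$$
*Then there are $s_\pm$ as above and $\varepsilon>0$ with the following property. Let $g$ be analytic near $\mathbb D$, with real coefficients and $g(0)=1$. If $g$ stays within $\varepsilon$ of $\mathcal D$ on $\mathbb D$, and within $\varepsilon$ of $1$ on $\{\zeta\in\mathbb D:|\zeta-1|\ge\varepsilon\}$, then $g$ is the lower right entry of a symbol.*

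*Proof.* Define
$$\mathsf M(w,g)=\begin{pmatrix}\sigma(1-w^2+\eta w^2)&\sqrt\sigma\,w\\-\sqrt\sigma\,w(1-\eta g)&g\end{pmatrix},\qquad\mathcal K=(\{1\}\times\mathcal D)\cup([-1,1]\times\{1\}).$$
On $\mathcal K$, the determinant is $\sigma$ and the squared Frobenius norm is at most $1+\sigma^2$. On the first part of $\mathcal K$, the latter is (9). On the second part, it follows from convexity in $w^2$ and the values at $w=0$ and $w=1$. The singular values thus lie in $[1,\sigma]$ on $\mathcal K$.

Choose $s_-<1$ and $s_+>\sigma$ with $s_+/s_-<\sqrt\kappa$. The singular values lie in $[s_-,s_+]$ on a neighborhood of $\mathcal K$. Choose $\psi$ with small imaginary part, and then $\varepsilon$ so small that $\psi$ is close to $1$ when $|\zeta-1|\le\varepsilon$. The pair $(\psi,g)$ stays in that neighborhood on $\mathbb D$. Since $\mathsf M(0,1)=\operatorname{diag}(\sigma,1)$, the function $\mathsf M(\psi,g)$ is a symbol. ∎

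**Lower bound in Theorem 3.** It suffices to treat $r=1$. Given symbols satisfying (6), choose $n_t$ as in Lemma 3(c). Then $\tau_t$ is increasing. Give weight $\tau_{t-1}$ to each singleton of $Q_t$, with $\tau_{-1}=0$, and use no other weights.

The inputs of $Q_0$ cost nothing. During the turns of $B_t$ and $Q_{t+1}$, Lemma 3 shows that the next input costs $\tau_t$ and that every other input costs at least $\tau_t$. The list is thus an RFE path, and (8) holds with
$$\Lambda(Q)\le\kappa\Phi,\qquad\Lambda(\emptyset)\le2\sum_{t\le K}\rho^{2t}.$$
By Lemma 2, it remains to choose the symbols and evaluate (8).

*The case $\kappa=4$.* Fix $0<\theta<1$. Let $\mathcal D$ be the disk with diameter $[-\theta,1]$, and put
$$\sigma=1+\sqrt{(1+\theta^2)/2}<2,\qquad\eta=\frac{1-\theta}{2\sigma}.$$
On $\mathcal D$, we have $|g|\le1$ and $|g|^2\le\theta+(1-\theta)\operatorname{Re}g$. The left side of (9) is therefore at most $2\sigma+\theta+(1-\theta)^2/2=1+\sigma^2$.

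Take $D=1$, $\rho=1+\theta h$, $\phi(u)=(1-h)^u$ and $\lambda=(1-h)^2$. Then (6) holds, $\Phi=1/(1-\lambda)$ and $\lambda\rho^2<1$. The function
$$g(\zeta)=\frac{1-\rho\zeta}{1-(1-h)\zeta}$$
maps $\mathbb D$ onto the disk with diameter $[-\theta,(2+\theta h)/(2-h)]$. As $h\to0$, it tends to $1$ uniformly away from $\zeta=1$. Lemma 4 therefore applies for small $h$.

In (8), let $N\to\infty$, then $K\to\infty$, then $\gamma\uparrow\lambda$. We obtain
$$\sup_p\mathcal R(4,1,p)\ge\frac{\lambda(1-\lambda)}{4(1-\lambda\rho^2)}\xrightarrow[h\to0]{}\frac1{4(1-\theta)}.$$
Letting $\theta\uparrow1$ and using monotonicity in $p$ proves that $\mathcal R(4,1,p)\to\infty$.

*The case $\kappa>4$.* Fix $1<\theta<(\sqrt\kappa-1)^2$. Choose $h>0$ so small that $c=\sqrt\theta\,e^{\theta h}<\sqrt\kappa-1$. Condition (9) holds with $\mathcal D=\{|g|\le c\}$, $\eta=0$ and $\sigma=1+c$. Let $\varepsilon$ be given by Lemma 4.

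Define a probability distribution on the nonnegative integers by
$$\pi_0=\frac{1-e^{-h}}{1-e^{-\theta h}}\ge\frac1\theta,\qquad\pi_l=\pi_0(e^{-h}-e^{-\theta h})e^{-h(l-1)}\quad(l\ge1).$$
By induction on $i$,
$$\sum_{l\le i}\pi_le^{-\theta h(i-l)}=\pi_0e^{-hi}.\tag{10}$$
We choose a large integer $n$, and then a much larger integer $M$. Put $\omega=1-n^{-2}$, $\rho^2=e^{\theta h/M}$ and $\lambda=e^{-h/M}$. The responses are
$$\begin{aligned}\phi_0(u)&=\rho^{-u}\big(1+(c-1)\min(u/n,1)\big),\\\phi_l(u)&=\omega^u+c\,\rho^{-v}\min(v_+/M,1),\qquad v=u-(l-1)M,\quad l\ge1.\end{aligned}$$

*Claim 3. These are responses of symbols with common bounds $s_\pm$.*

*Proof.* Put $F_n(x)=n^{-1}\sum_{i=1}^nx^i$ and $\mathsf b(\zeta)=(1-\rho\zeta)/(1-\zeta/\rho)$. On $\mathbb D$, we have $|\mathsf b|\le\rho$ and $|F_n(x)|\le\min\{1,2/(n|1-x|)\}$. The lower right entries must be
$$g_0=\mathsf b\,\big(1+(c-1)F_n(\zeta/\rho)\big),\qquad g_l=\frac{1-\rho\zeta}{1-\omega\zeta}+c\,\mathsf b\,\zeta^{(l-1)M}F_M(\zeta/\rho).$$
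Let $H(\zeta)=(1-\zeta)/(1-\omega\zeta)$. For large $n$, we have $|H|\le2/(1+\omega)\le c$ on $\mathbb D$. Moreover, $H$ and $1+(c-1)F_n$ are within $\varepsilon/2$ of $1$ when $|\zeta-1|\ge\varepsilon$.

Now let $M\to\infty$, so that $\rho\to1$. Outside any neighborhood of $\zeta=1$, we have $g_0\to1+(c-1)F_n$ and $g_l\to H$, uniformly in $\zeta$ and $l\ge1$. On all of $\mathbb D$, we have $|g_0|\le\rho c$ and $|g_l|\le|H|+c+o(1)$. Since $H(1)=0$, these facts give
$$\limsup_{M\to\infty}\ \sup_l\ \sup_{\mathbb D}|g_l|\le c.$$
Lemma 4 thus applies to every $g_l$ for large $M$. □

*Claim 4. Inequality (6) holds for every $u\ge1$.*

*Proof.* For $1\le u\le n$,
$$\liminf_{M\to\infty}\sum_l\pi_l\phi_l(u)\ge1+u\Big(\frac{\pi_0(c-1)}n-\frac1{n^2}\Big),$$
which exceeds one for large $n$. For large $M$, we therefore have $\sum_l\pi_l\phi_l(u)\ge1$ for all $0\le u\le n$. Jensen's inequality gives (6) for $u\le n$.

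For $u>n$, let $i\ge0$ satisfy $iM<u\le(i+1)M$. For each $l\le i$, both $\phi_l(u)$ and $\rho\,\phi_l(u-1)$ are at least $c\rho^{-(i+2-l)M}$. By (10), the left side of (6) is at least
$$c^2e^{-2\theta h}\pi_0e^{-hi}=\theta\pi_0e^{-hi}\ge\lambda^u.\qquad\square$$

Fix $n$ and $M$ as in the two claims. Given $K$, let $D$ be the least power of two with $D\ge K+2$. Keep the symbols $0,\dots,D-1$, and give the last one all the remaining probability. This preserves (6) for $u\le K$, because $\phi_l(u)=\omega^u$ whenever $l\ge K+1$ and $u\le K$. The sums $\sum_u\phi_l(u)^2$ are bounded uniformly in $l$, so $\Phi$ is bounded uniformly in $K$.

Fix $1<\alpha<\theta$, and put $\gamma=\lambda^\alpha$ and $N=\lceil(\rho^2\gamma)^K\rceil$. Then $N$ grows exponentially in $K$, while $D=O(K)$. Lemma 3(c) applies for large $K$, and the dimension is $p_K\asymp D\rho^{2K}$. By (8),
$$\mathcal C\ge DN\rho^{2K-2},\qquad\mathcal C^\star=O(KD\rho^{2K}).$$
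The ratio is therefore at least a constant times $N/K=p_K^{\,1-\alpha/\theta-o(1)}$. Since $p_{K+1}/p_K$ is bounded and $\mathcal R$ is nondecreasing in $p$,
$$\liminf_{p\to\infty}\frac{\log\mathcal R(\kappa,1,p)}{\log p}\ge1-\frac\alpha\theta.$$
Let $\alpha\downarrow1$ and $\theta\uparrow(\sqrt\kappa-1)^2$. This matches the upper bound of Appendix A.2. ∎
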